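# The Cost of Small Hypotheses in Inferring Canonical Register Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning algorithm of Howar, Steffen, Jonsson, and Cassel for register automata is designed never to propose a hypothesis larger than the canonical automaton of the target. Its query bound is exponential in the length of counterexamples. We show that the first property forces the second, and we measure how much larger hypotheses must be to avoid this cost. We consider a fixed set of one-parameter actions, conjunctive guards, and targets with a fixed number $r$ of registers, and we count queries only. For two-register targets with $t$ transitions, learning with $k$ spare transitions takes $2^{\Theta(t/(k+1))}$ queries, up to a polynomial factor. For hypotheses that, like canonical automata, do not duplicate stored values, the threshold is the Bell number $B_r$. Given at least two registers and two actions, learning targets with $n$ locations by such hypotheses with $h$ locations, $n\le h\le B_rn$, takes $2^{\Theta(B_rn-h)}$ queries, again up to a polynomial factor. If hypotheses may duplicate values, every fixed size factor $1+\epsilon$ admits polynomially many queries.

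## 1 Introduction

Active automata learning builds a model of a component from tests and from counterexamples to intermediate hypotheses. These hypotheses are handed to conformance testers and model checkers, so their size matters. For finite automata, keeping them small is free. Angluin's $L^*$ algorithm [1] asks polynomially many queries and never proposes more states than the target has.

Howar et al. [14] carried this discipline over to register automata. They learn the succinct canonical automata of [5], which do not record whether stored values happen to be equal. Their correctness argument rests on an invariant: no hypothesis exceeds the canonical automaton in transitions, locations, or register assignments. Their bound on membership queries contains a factor $3^{pm}$, for arity $p$ and counterexample length $m$. This factor pays for removing accidental equalities from counterexamples, and it remains when the number of registers is fixed.

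In this paper, we prove that an exponential factor is the price of the invariant. Our results concern one-parameter actions and conjunctive guards. The action set and the number $r$ of target registers are fixed.

- *The invariant costs exponentially many queries.* There are $2^\ell$ two-register targets with $2\ell+4$ transitions each, for which hypotheses with at most $2\ell+4$ transitions require $2^\ell$ queries. With one more transition, two queries suffice. In general, for two-register targets with $t$ transitions, a surplus of $k$ transitions leads to $2^{\Theta(t/(k+1))}$ queries, up to a polynomial factor (Theorems 1 and 3).
- *For canonical hypotheses, the threshold is the Bell number.* Let $r\ge2$, and let there be at least two actions. If targets have at most $n$ locations and hypotheses do not duplicate values, then polynomially many queries suffice exactly when hypotheses may have $B_rn-O(\log n)$ locations. This follows from a trade-off over the whole range from $n$ to $B_rn$ (Theorem 2).
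- *Duplication removes the threshold.* For every fixed $\epsilon>0$, unrestricted $r$-register hypotheses within a factor $1+\epsilon$ of the bounds on the target admit polynomially many queries (Theorem 3).

Recording all equalities between registers takes at most $B_rn$ locations. So, in the worst case, a learner with canonical hypotheses and polynomially many queries must temporarily give up almost all the succinctness of the canonical form. Our lower bounds are unconditional. Our upper bounds make no claim about running time.

**Related Work.** Later algorithms for succinct register automata [6, 9, 10] reduce the number of tests by better data structures and restricted suffixes. We know of no earlier lower bound relating the number of queries to the size of hypotheses in this model.

The closest result is due to Zhou [17], who builds on [7] and improves bounds of [15]. For a fixed alphabet and dimension, nominal automata can be learned with polynomially many queries by hypotheses with no more orbits than the target. Nominal automata record all equalities between stored values, so this already gives a polynomial bound at the endpoint $h=B_rn$ of Theorem 2. We show that this endpoint is essentially optimal and determine the cost below it. The effect of hypothesis size has also been studied for DNF formulas [13].

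We use four known techniques: Angluin's sunflower argument [2], halving with certificates [11, 12], testing against extra states [16, 8], and cutting at a thin layer [3]. The hard families, the size bounds for their cores, and the repair constructions are the new ingredients.

**Organization.** Section 2 fixes the model. Section 3 develops the lower bounds and then the upper bounds, with each numbered statement following the argument that proves it. Section 4 discusses the smallest hard family, and Section 5 concludes.

## 2 Register automata and bounded hypotheses

Let $D$ be an infinite set of values and $A$ a finite nonempty set of actions. A *letter* has the form $\alpha(d)$ with $\alpha\in A$ and $d\in D$. A word is *constant* if all its values are equal. A *renaming* is a permutation of $D$, and the *orbit* of an object is the set of its images under renamings. A *data language* is a set of words closed under renaming. We write $w\sqsubseteq w'$ if some map $D\to D$, not necessarily injective, sends $w$ to $w'$.

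The *residual* of a data language $F$ after $u$ is $u^{-1}F=\{v\mid uv\in F\}$. A finite set $V\subseteq D$ *supports* a residual $R$ if every renaming that fixes $V$ pointwise fixes $R$. Every residual has a least support $supp(R)$ [4], and $supp(\alpha(d)^{-1}R)\subseteq supp(R)\cup\{d\}$.

**Definition 1.** A *register automaton* has finitely many locations. Each location $l$ is accepting or rejecting and has a finite set $X(l)$ of registers. The initial location has none. A transition $\langle l,\alpha(p),g,\rho,l'\rangle$ has

- a *guard* $g$, which is a conjunction of equalities and disequalities over $X(l)\cup\{p\}$, and
- an *assignment* $\rho:X(l')\to X(l)\cup\{p\}$.

The automaton has $r$ registers if $|X(l)|\le r$ for all $l$. □

As in [5, 9], all registers of the current location are defined, and there are no constants. A *state* $c$ is a location with a valuation of its registers, and $val(c)$ is the set of values it holds. On $\alpha(d)$, the automaton takes an $\alpha$-transition whose guard holds for $p=d$ and performs its assignment.

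Following [14], a *DRA* is an automaton in which every reachable state has a successor on every letter, and no word has both an accepting and a rejecting run. In a DRA, words that lead to a common state have the same residual.

Let $B_r$ be the number of partitions of an $r$-element set. An automaton with $n$ locations and $r$ registers has at most $B_rn$ orbits of states.

**Definition 2 (Copy-free automata).** A DRA is *copy-free* if each of its transitions admits a step from an injective valuation to an injective valuation. □

A copy-free DRA may hold a value twice by accident, but no transition forces it to do so.

**Canonical automata.** We recall the construction of [5] and [14, Sect. 3.1]. It uses an order $<$ on words with the same actions, of which we need only that it extends the strict part of $\sqsubseteq$. Call a nonempty set $\mathcal E$ of words *faithful* for a language $\mathcal L$ if

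1. $\mathcal E$ is closed under renaming, under prefixes, and under appending a letter with a new value, and
2. $\mathcal L$ classifies each word $w$ like every $<$-maximal word in $\{e\in\mathcal E\mid e\sqsubseteq w\}$.

The *essential* words form the least faithful set. Two essential words lead to the same location of the *canonical DRA* if their essential continuations, together with their classification, agree up to renaming. The location of $u$ has one register for each value of $u$ that occurs in such a continuation. It has one transition for each essential one-letter extension of $u$, with all new values counted as one. In particular, canonical DRAs are copy-free.

Let $\mathcal C(n,t,r)$ be the class of languages whose canonical DRA has at most $n$ locations, $t$ transitions, and $r$ registers. We write $\infty$ for an absent bound.

**Tabulating a location.** Suppose that we prescribe acceptable successors for some states at a location with $r$ registers. Suppose also that the prescription is invariant under renaming, and that it always allows a successor holding only values from the state and the letter.

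A valuation and an input value together have one of at most $B_{r+1}$ equality types. For each action and each type concerned, pick one instance and one such successor. Create a transition whose guard describes the type and whose assignment produces that successor. By invariance, this transition is correct for all instances of the type. We call this *tabulating* the location. It takes at most $|A|B_{r+1}$ transitions.

**Queries.** A membership query asks whether a word is in the target language. An equivalence query proposes a DRA and receives either *yes* or a counterexample chosen by the teacher. The learner knows the class of targets and must obtain the answer *yes*. We restrict which hypotheses are *permitted* and count all queries in the worst case. Constants in asymptotic notation may depend on $A$ and $r$.

## 3 Active learning under a size bound

Both directions concern a language $F$ that is hard to tell apart from the targets. If $F$ is too large to be proposed, the teacher can answer according to $F$ for a long time (Sections 3.1–3.3). If every such $F$ can be proposed, a majority vote makes steady progress (Sections 3.4–3.6).

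### 3.1 Hiding a secret in equal values

A family $(\mathcal L_s)_{s\in\{0,1\}^\ell}$ is a *sunflower with core* $F$ if $F\subseteq\mathcal L_s$ for all $s$, and every word outside $F$ lies in at most one $\mathcal L_s$.

Suppose that no permitted hypothesis recognizes $F$. Let the teacher answer membership queries according to $F$, and equivalence queries by any word on which the hypothesis differs from $F$. Each answer concerns one word, so it is invalid for at most one $s$. After $2^\ell-1$ queries, some target is still consistent with all answers, and none of them was *yes*. This is the argument of [2], and it gives:

**Proposition 1.** If no permitted hypothesis recognizes the core, learning a sunflower of $2^\ell$ languages takes at least $2^\ell$ queries. □

Our sunflowers have the form ${\uparrow}W=\{w'\mid w\sqsubseteq w'\text{ for some }w\in W\}$. The set $W$ will be finite, nonempty, and *coherent*: prefixes of words in $W$ that have the same actions are renamings of each other.

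To find the canonical DRA of ${\uparrow}W$, let $\mathcal E$ consist of the renamings of all words $uv$, where $u$ is a prefix of a word in $W$ and every letter of $v$ carries a new value. Each $w\in W$ is $\sqsubseteq$-minimal in ${\uparrow}W$. Hence every faithful set contains $W$, and therefore contains $\mathcal E$.

The set $\mathcal E$ is itself faithful. If $w'\notin{\uparrow}W$, then no word below $w'$ is in ${\uparrow}W$. If $w\sqsubseteq w'$ with $w\in W$, then by coherence $w$ is a $\sqsubseteq$-greatest word of $\mathcal E$ with these actions. So $\mathcal E$ is the set of essential words.

The canonical DRA therefore follows the words of $W$ and stores a value as long as it will occur again. Where a value is repeated, it tests $p=x$. A failed test or an unexpected action leads to a rejecting sink.

Finally, fix an action $a$. For $s\in\{0,1\}^\ell$ define

$$lock_s(e_0,e_1)=a(e_{s_1})\cdots a(e_{s_\ell}).$$

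If $e_0=e_1$, this word does not depend on $s$. For known $e_0\ne e_1$, it determines $s$.

### 3.2 Counting transitions

Let $w$ be a word of $m$ letters with action $a$ and with $v$ distinct values. The canonical DRA of ${\uparrow}w$ has $m+2$ locations. Each has one transition per action for new values, and there is one further transition for each of the $m-v$ repetitions.

We show that no DRA does better, however many registers it has. Let $\mathcal H$ be a DRA that agrees with ${\uparrow}w$ on all words of length at most $2m+1$. Call a transition *positive* if its guard contains no disequality. We construct positive $a$-transitions $\tau_1,\dots,\tau_{m+2}$, where $\tau_i$ leads from $l_{i-1}$ to $l_i$ and $l_0$ is initial. We also construct graphs $\Gamma_i$ on the positions $\{1,\dots,i\}$ with this property:

> Every word of $i$ letters with action $a$ whose values are constant on each component of $\Gamma_i$ can follow $\tau_1,\dots,\tau_i$.

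After $\tau_1,\dots,\tau_{i-1}$, each register holds the value of a fixed position. So each literal in a guard at $l_{i-1}$ compares two positions in $\{1,\dots,i\}$. For each non-positive $a$-transition leaving $l_{i-1}$, choose one of its disequalities. Obtain $\Gamma_i$ from $\Gamma_{i-1}$ by adding the vertex $i$ and one edge for each chosen disequality.

Take a word whose classes of equal values are exactly the components of $\Gamma_i$. It can follow $\tau_1,\dots,\tau_{i-1}$, and its last letter then enables no non-positive transition. Since $\mathcal H$ is a DRA, that letter enables a positive transition $\tau_i$. Positive guards stay true when values are identified, so the property holds for $i$.

A constant word can follow any path of positive transitions from $l_0$. Hence $l_m$ is accepting. Moreover, $l_0,\dots,l_{m+1}$ are distinct. If $l_i=l_j$ with $i<j\le m+1$, then $\mathcal H$ would accept a constant word of length $j+m-i$, which lies between $m+1$ and $2m+1$.

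A word whose classes are the components of $\Gamma_m$ is accepted, so it has at most $v$ distinct values. Thus $\Gamma_m$ has at least $m-v$ edges, and these come from distinct non-positive $a$-transitions. In addition, each of $l_0,\dots,l_{m+1}$ has a positive $a$-transition and a transition for every other action. Adding up, we obtain:

**Proposition 2.** The canonical DRA of ${\uparrow}w$ has $|A|(m+2)+m-v$ transitions. Every DRA that agrees with ${\uparrow}w$ on the words of length at most $2m+1$ has at least as many. □

Now let $t\ge|A|$ and $k\ge0$ be given, and put

$$K=k+|A|,\qquad \ell=\left\lfloor\frac{t-2|A|(K+1)}{(|A|+1)K}\right\rfloor\ \ge\ \frac{t}{(|A|+1)K}-5 .$$

We may assume $\ell\ge1$, since otherwise the bound below is trivial. With distinct values $d_j,e_j$, and writing $*$ for a value that occurs nowhere else, let

$$w_s=\Big(\prod_{j=1}^{K}a(d_j)\,a(e_j)\,lock_s(d_j,e_j)\Big)\,a(*)^N .$$

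The canonical DRA of ${\uparrow}w_s$ has at most two registers and $t'=|A|(K(\ell+2)+N+2)+K\ell$ transitions. By the choice of $\ell$, we can pick $N\ge0$ with $t-|A|<t'\le t$.

Let $w^\circ$ result from $w_s$ by replacing each $e_j$ by $d_j$. It does not depend on $s$. A word in ${\uparrow}w_s\setminus{\uparrow}w^\circ$ has a block that starts with two different values, and this block determines $s$. So the languages ${\uparrow}w_s$ form a sunflower with core ${\uparrow}w^\circ$.

The word $w^\circ$ has $K$ fewer values than $w_s$. By Proposition 2, the core needs $t'+K>t+k$ transitions. Proposition 1 now yields:

**Theorem 1.** Let $t\ge|A|$ and $k\ge0$. Learning $\mathcal C(\infty,t,2)$ by DRAs with at most $t+k$ transitions, and any number of registers, takes at least

$$2^{\,t/((|A|+1)(k+|A|))\,-\,5}$$

queries. □

### 3.3 Counting locations

Let $\mathcal H$ be a copy-free DRA for a language $F$, let $w$ be $\sqsubseteq$-minimal in $F$, and let $\tau_1,\dots,\tau_m$ be the transitions of a run on $w$. We claim that all valuations in this run are injective.

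As before, registers refer to positions. Let $\sim_i$ be the equivalence on $\{1,\dots,i\}$ generated by the equalities in the first $i$ guards. Assume inductively that after $i-1$ steps the registers refer to distinct classes of $\sim_{i-1}$.

Since $\tau_i$ can be taken from an injective valuation, its equalities do not connect two registers. So $\sim_i$ merges no earlier classes, and at most attaches position $i$ to one of them. Since $\tau_i$ can produce an injective valuation, its assignment does not fill two registers from the same class. This completes the induction. As classes are never merged, the registers at every step refer to distinct classes of $\sim_m$.

Let $w'$ have the actions of $w$, with equal values exactly on the classes of $\sim_m$. Then $w'\sqsubseteq w$. The word $w'$ satisfies the equalities of the run by construction, and the disequalities because $w$ does. So $w'\in F$, and by minimality $w$ is a renaming of $w'$. This proves the claim.

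Two injective valuations at one location differ by a renaming. The words leading to them therefore have residuals in the same orbit, which shows:

**Proposition 3.** A copy-free DRA for $F$ has at least as many locations as there are orbits of residuals $u^{-1}F$, where $u$ ranges over the prefixes of $\sqsubseteq$-minimal words of $F$. □

We now build targets in which one long chain of locations serves all partitions of the registers, while the core needs a separate chain for each partition.

Let $r\ge2$ and $B=B_r$, and let $b$ be a second action. Number the partitions of $\{1,\dots,r\}$ from $1$ to $B$. Let $\mu_j(i)$ be the least element of the block of $i$ in partition $j$. With distinct values $d_1,\dots,d_r$, put $u_0=a(d_1)\cdots a(d_r)$ and

$$w_{j,s}=a(*)^{j-1}\,b(*)\;u_0\;\Big(\prod_{i=1}^r lock_s(d_{\mu_j(i)},d_i)\Big)\;a(*)^N\;u_0 .$$

The set $W_s=\{w_{1,s},\dots,w_{B,s}\}$ is coherent. The canonical DRA of ${\uparrow}W_s$ has $r$ registers and at most the following locations:

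- $B$ locations before $b$ is read;
- for each $j$, another $r+r\ell$ locations before the last lock is completed;
- $N+r+1$ locations from then on, shared by all $j$ because the continuations agree;
- the sink.

Given $n\le h\le Bn$, let $\Delta=Bn-h$ and $\ell=\lfloor\Delta/(rB^2)\rfloor-3$. Again we may assume $\ell\ge1$. Define $N$ by $n=B(1+r+r\ell)+N+r+2$. Since $B(2r-1)>r+1$,

$$B(N+1)=Bn-B^2(1+r+r\ell)-B(r+1)>Bn-rB^2(\ell+3)\ge h .$$

In particular $N\ge0$, and all languages ${\uparrow}W_s$ lie in $\mathcal C(n,\infty,r)$.

Let $w_j^\circ$ result from $w_{j,s}$ by replacing each $d_i$ by $d_{\mu_j(i)}$. It does not depend on $s$. Put $F={\uparrow}\{w_1^\circ,\dots,w_B^\circ\}$. The actions of a word in ${\uparrow}W_s\setminus F$ determine $j$. Such a word has different values in the places of $d_i$ and $d_{\mu_j(i)}$ for some $i$, and its $i$th lock then determines $s$. So we have a sunflower with core $F$.

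Each $w_j^\circ$ is minimal in $F$. Consider its prefix that ends $g$ letters after the last lock, for $0\le g\le N$. The residual consists of $N-g$ arbitrary $a$-letters followed by $a(d_{\mu_j(1)})\cdots a(d_{\mu_j(r)})$. Its orbit determines $g$ by length, and $j$ by the equalities among the last $r$ values. By Proposition 3, a copy-free DRA for $F$ needs $B(N+1)>h$ locations. With Proposition 1 we get:

**Proposition 4.** Let $r\ge2$, $|A|\ge2$, and $n\le h\le B_rn$. Learning $\mathcal C(n,\infty,r)$ by copy-free DRAs with at most $h$ locations, and any number of registers, takes at least $2^{\lfloor(B_rn-h)/(rB_r^2)\rfloor-3}$ queries. □

### 3.4 Testing a majority vote

For the upper bounds, let $r\ge1$, $n\ge2$, $M=B_rn$, and $\mathcal C=\mathcal C(n,t,r)$, where $t$ may be $\infty$. Tabulating all locations shows that $\log|\mathcal C|=O(n\log n)$.

**Definition 3 (Consistency).** A data language $F$ is *$q$-consistent* if on every set of at most $q$ words it agrees with some member of $\mathcal C$. □

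Suppose that every $q$-consistent language has a permitted hypothesis. The learner of [11, 12] keeps all members of $\mathcal C$ that fit the answers so far. It forms the data language $F$ of the words accepted by more than half of them.

If $F$ has a permitted hypothesis, the learner proposes it. Otherwise, it asks membership queries for at most $q$ words on which $F$ agrees with no member of $\mathcal C$. Unless the answer is *yes*, it finds a word on which the target contradicts the majority, and at least half of the candidates are discarded. Hence:

**Proposition 5.** If every $q$-consistent data language has a permitted hypothesis, then $\mathcal C$ can be learned with $O(qn\log n)$ queries. □

**Labelling states.** Fix $D_0\subseteq D$ with $r+1$ elements, and let $\Sigma$ be the set of letters with values in $D_0$. Let $T\subseteq\Sigma^*$ be finite, and let $F$ be $\kappa|T|^2$-consistent, where $\kappa=((2r+2)!)^2$.

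Extend $D_0$ to a set of $2r+2$ values, and let $T'$ contain all renamings of words in $T$ with values in this set. For any two words $w,w'\in T'$ with different $F$-residuals, choose a separating suffix $v$ and record $wv$ and $w'v$. Record the words of $T$ as well. This gives at most $\kappa|T|^2$ words, so some member of $\mathcal C$ agrees with $F$ on them. Let $\mathcal G$ be its canonical DRA.

For $U\subseteq T$, let $S(U)$ be the set of states that $\mathcal G$ can reach on renamings of words in $U$. If $c$ is reached on such a word $w$, give it the *label* $\varphi(c)=w^{-1}F$.

Labels are well defined. Two such words leading to $c$ contain at most $2r+2$ values together, so after a common renaming both lie in $T'$. No suffix separates them in $\mathcal G$, so their $F$-residuals are equal. Labels have four properties.

- **(L1)** The map $\varphi$ commutes with renamings, so $val(c)$ supports $\varphi(c)$. The state $c$ accepts iff $\varepsilon\in\varphi(c)$, because $T$ was recorded.
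- **(L2)** Let $U\cup U\Sigma\subseteq T$ and $c\in S(U)$. Every successor $c'$ of $c$ on a letter $\sigma$ lies in $S(U\Sigma)$, and $\varphi(c')=\sigma^{-1}\varphi(c)$. To see this, rename so that $c$ is reached on a word of $U$. As $c$ holds at most $r$ values, a renaming that fixes $c$ moves $\sigma$ into $\Sigma$.
- **(L3)** If, in addition, $\varepsilon\in U$ and $S(U\Sigma)\subseteq S(U)$, then $\mathcal G$ recognizes $F$. This follows from (L1) and (L2) by induction on words.
- **(L4)** Let $V$ support a residual $R$. If $\varphi(c)$ is in the orbit of $R$ and $|val(c)|\le|V|$, then some renaming of $c$ has label $R$ and holds only values of $V$. First rename $c$ so that its label is $R$. Then fix $supp(R)$ and move the remaining values of $c$ into $V\setminus supp(R)$.

**Representing residuals.** Let $F$ be $\kappa(M+1)^2$-consistent. Start with $P=\{\varepsilon\}$, and add words of $P\Sigma$ whose residuals lie in new orbits, stopping if $|P|$ reaches $M+1$. Apply the labelling to $T=P$. The set $S(P)$ has at least $|P|$ orbits, so $|P|\le M$. Thus the process ended because no word could be added.

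By (L1), the residual of each word in $P$ is supported by at most $r$ values of $D_0$. A renaming that fixes this residual therefore moves any letter into $\Sigma$. By induction on words, $P$ represents every orbit of residuals. We have shown:

**Proposition 6.** If $F$ is $\kappa(M+1)^2$-consistent, there is a set $P\subseteq\Sigma^*$ with $\varepsilon\in P$ and $|P|\le M$ that represents each orbit of residuals of $F$ exactly once. Every residual has a support of size at most $r$. □

### 3.5 Copy-free hypotheses

Let $t=\infty$, $n\le h\le M$, and $\Delta=M-h$. Let $F$ be $q$-consistent for $q=\kappa(2M|\Sigma|^\Delta)^2$, and take $P$ from Proposition 6.

Suppose first that $|P|\le h$. Create one location for each $u\in P$, and let the valuation $\nu_u$ list $supp(u^{-1}F)$ without repetition. For a renaming $\pi$, the state with valuation $\pi\nu_u$ stands for $\pi(u^{-1}F)$. This is well defined because $\nu_u$ lists a support.

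Tabulate each location so that a state standing for $R$ moves on $\sigma$ to a state standing for $\sigma^{-1}R$. Let the state accept iff $\varepsilon\in R$. The result is a copy-free DRA for $F$ with at most $h$ locations and $r$ registers.

Suppose now that $|P|>h$. Apply the labelling to $T=P\Sigma^{\le\Delta}$, which has at most $2M|\Sigma|^\Delta$ words. The increasing sets $S(P\Sigma^{\le i})$, for $0\le i\le\Delta$, start with more than $M-\Delta$ orbits and end with at most $M$. So two consecutive sets coincide. By (L3), the canonical DRA $\mathcal G$ recognizes $F$. It is copy-free and has at most $n\le h$ locations.

In both cases $F$ has a permitted hypothesis. Propositions 4 and 5 together give:

**Theorem 2.** Fix $r\ge2$ and $A$ with $|A|\ge2$. Let $2\le n\le h\le B_rn$ and $\Delta=B_rn-h$. The optimal number $Q$ of queries for learning $\mathcal C(n,\infty,r)$ by copy-free DRAs with at most $h$ locations satisfies

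$$2^{\lfloor\Delta/(rB_r^2)\rfloor-3}\ \le\ Q\ \le\ O(n^3\log n)\cdot\big(|A|(r+1)\big)^{2\Delta}.$$

In particular, $Q$ is polynomial in $n$ if and only if $\Delta=O(\log n)$. The upper bound uses hypotheses with $r$ registers, and also holds if $r=1$ or $|A|=1$. □

Since $B_1=1$, one-register targets need no spare locations. Two registers are thus the first hard case.

### 3.6 Hypothesis repair

We now permit DRAs that need not be copy-free, with at most $n+k$ locations and $t+k$ transitions. Given a sufficiently consistent language $F$, we keep a tested part of $\mathcal G$ and redirect the runs that leave it. The difficulty is that a redirection must fill the registers of its destination, and an automaton cannot invent distinct values.

We will choose sets $T_0,\dots,T_J\subseteq\Sigma^*$ with $\varepsilon\in T_0$ and $T_i\cup T_i\Sigma\subseteq T_{i+1}$. Their sizes will be bounded independently of $F$, so $q$ can be fixed in advance to cover both Proposition 6 and the labelling of $T_J$.

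Apply this labelling, and write $S_i=S(T_i)$. For some $i<J$, the layer $S_{i+1}\setminus S_i$ has $z\le M/J$ orbits. If $z=0$, then $\mathcal G$ recognizes $F$ by (L3), so assume $z\ge1$. Call the states in $S(T_i\Sigma)\setminus S_i$ *border states*. They occupy at most $z$ locations. By (L2), every successor of a state in $S_i$ is in $S_i$ or is a border state, and it has the correct label.

We modify $\mathcal G$ so that every run on a word $w$ ends in a state with label $w^{-1}F$ and can be continued on every letter. The result is then a DRA for $F$. Each modification below adds at most $\gamma z$ transitions and at most $\gamma z$ locations, for a constant $\gamma$. With $J=\lfloor\gamma M/(k+1)\rfloor+1$, both numbers are at most $k$.

**A: Two registers.** Let $r=2$. Let $T_0$ contain $P$ and, for each orbit containing the residual of a constant word, one such constant word over $\Sigma$. Put $T_{j+1}=T_j\cup T_j\Sigma$. Then $|T_J|\le2M(1+|\Sigma|)^J$.

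Add registers $y_1,y_2$ to all locations. An extended state has the label of the underlying state of $\mathcal G$. Add a new initial location with the label and acceptance of the old one. For each action, it performs a first step of $\mathcal G$ and stores the input in both $y_1$ and $y_2$.

Tabulate the locations of border states as follows.

- A state in $S_i$ moves as in $\mathcal G$.
- A border state $c$ moves on $\sigma$ to a state in $S_0$ with label $\sigma^{-1}\varphi(c)$. It may use the values in its registers, including $y_1,y_2$, and the input. If there is no such destination, it stays where it is.

Finally, on every transition whose guard contains a disequality, store the two sides of one such disequality in $y_1,y_2$. All other non-initial transitions keep $y_1,y_2$.

We show by induction on the length of runs that a destination always exists, so that all labels are correct. If two distinct values are available, this follows from $P\subseteq T_0$ and (L4).

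Otherwise, all registers and the input hold one value $d$. Since $y_1=y_2$, the run has used only positive transitions. So the constant word with value $d$ and the same actions reaches the same state. By the induction hypothesis, the required label is then the residual of a constant word. By the choice of $T_0$, some state in $S_0$ has a label in this orbit and holds at most one value, and (L4) applies again.

The construction adds one location and at most $|A|+|A|B_5z\le53|A|z$ transitions.

**B: Any number of registers.** Here we add locations that retain distinct values until a redirection is possible. A *pool* is a pair $(R,V)$, where $R$ is a residual of $F$ and $V$ is a support of $R$ with $|V|\le r$. On $\alpha(d)$, it may step to any pool $(\alpha(d)^{-1}R,V')$ with

$$V'\subseteq V\cup\{d\},\qquad |V'|=\min(r,|V\cup\{d\}|).$$

Such a step exists by Proposition 6. The orbit of a pool is determined by the orbit of $R$ and by $|V|$, so there are at most $(r+1)M$ orbits of pools. If $V\subseteq D_0$, every orbit reachable from $(R,V)$ is reachable by a word over $\Sigma$. This is because, at each step, a renaming that fixes the current pool moves the next letter into $\Sigma$.

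Let $T_0=\{\varepsilon\}$. To form $T_{j+1}$, start from $U=T_j\cup T_j\Sigma$. For each $u\in U$, each pool $(u^{-1}F,V)$ with $V\subseteq D_0$, and each orbit reachable from this pool, add one word $uv$, where $v\in\Sigma^*$ leads from the pool to that orbit. Each round multiplies the size by $O(n)$, so $|T_J|=n^{O(J)}$.

The pool of a labelled state $c$ is $(\varphi(c),val(c))$. The state *serves* a pool $(R,V)$ if $\varphi(c)=R$ and $val(c)\subseteq V$. A pool is *stranded* if it is reachable from the pool of a border state and no state in $S_i$ serves it. We claim that there are at most $(r+1)z$ orbits of stranded pools.

Consider such an orbit, reachable from the pool of a border state $c$. After renaming, $c$ is reached on some $u\in T_i\Sigma$. Then $T_{i+1}$ contains a word $uv$ such that $v$ leads from the pool of $c$ to a pool $(R',V')$ in this orbit.

Let $c'$ be a state that $\mathcal G$ reaches from $c$ on $v$. Then $c'\in S_{i+1}$ and $\varphi(c')=R'$. If $c$ and $v$ together contain $e$ distinct values, then

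$$|val(c')|\le\min(r,e)=|V'|.$$

By (L4), a renaming of $c'$ serves $(R',V')$. As this pool is stranded, $c'\notin S_i$. Each of the $z$ orbits in $S_{i+1}\setminus S_i$ serves at most $r+1$ orbits of pools, which proves the claim.

Add one location for each orbit of stranded pools. As in Section 3.5, its states stand for the pools $(R,V)$ in this orbit. Such a state stores $V$, has label $R$, and accepts iff $\varepsilon\in R$. Tabulate the new locations and those of border states as follows.

- A state in $S_i$ moves as in $\mathcal G$.
- A border state or a new state performs a step of its pool. If a state in $S_i$ serves the resulting pool, it moves there. Otherwise the resulting pool is stranded, and it moves to a state standing for that pool.

Every step produces the correct label. The construction keeps the bound of $r$ registers. It adds at most $(r+1)z$ locations and $(r+2)|A|B_{r+1}z$ transitions.

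In both constructions $J=O(1+n/(k+1))$. Inserting the bounds on $|T_J|$ into Proposition 5 gives:

**Theorem 3.** Fix $A$ and $r\ge1$, and let $n\ge2$ and $k\ge0$. The class $\mathcal C(n,t,r)$ can be learned by DRAs with at most $n+k$ locations and $t+k$ transitions

1. with $n^{O(1+n/(k+1))}$ queries, using hypotheses with $r$ registers, and
2. if $r=2$, with $O(n^3\log n)\cdot2^{O(n/(k+1))}$ queries, using hypotheses with four registers. □

A canonical DRA has no more locations than transitions, so part 2 with $n=t$ matches Theorem 1 up to the constant in the exponent and a polynomial factor. Part 1 with $k=\lfloor\epsilon n\rfloor$, for $0<\epsilon\le1$, gives $n^{O(1/\epsilon)}$ queries.

## 4 Example

The smallest hard family is a simple challenge protocol with one action. A client submits two values and must then repeat them in a secret order $s\in\{0,1\}^\ell$. For $s=0110$, the accepted words are

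$$a(d)\,a(e)\,a(d)\,a(e)\,a(e)\,a(d),$$

where $d$ and $e$ may be equal. The canonical DRA stores both values without comparing them. It has $\ell+4$ locations and $2\ell+4$ transitions.

The core consists of the constant words of length $\ell+2$. This language looks simpler than the targets, but it imposes one more equality. By Proposition 2, it needs $2\ell+5$ transitions, and every smaller DRA differs from it on a word of length at most $2\ell+5$.

A learner that keeps the invariant of [14] can therefore be forced to ask $2^\ell-1$ unsuccessful queries before it sees any counterexample longer than $2\ell+5$. In the algorithm of [14], this work arises when the equality between the first two values of a constant counterexample is removed. The later occurrences must then be distributed over the two values. No better counterexample analysis can avoid an exponential cost while preserving the invariant.

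A learner with one spare transition can propose the core. Any counterexample then starts with two distinct values and spells out $s$, so the second hypothesis is correct.

**Table 1.** Learning the challenge family for $\ell=60$, where every target has 124 transitions

| Transitions permitted | Queries in the worst case |
|---|---|
| 124 | at least $2^{60}$ |
| 125 | 2 |

## 5 Conclusions

For one-parameter actions and conjunctive guards, we have shown that keeping hypotheses within the size of the canonical register automaton costs exponentially many queries, already with two registers. For copy-free hypotheses over at least two actions, polynomial learning requires asymptotically the full factor $B_r$ in locations. For unrestricted hypotheses and a fixed number of registers, any fixed factor above one suffices.

Three questions remain open. The first is whether the upper bounds can be achieved in comparable running time. The second is whether the bound in part 2 of Theorem 3 extends to $r\ge3$ with a bounded number of hypothesis registers. The third is what happens when the teacher must return $\sqsubseteq$-minimal counterexamples, which our adversary does not do.
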